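# Reaching the Maximum Tolerated Dose at the Optimal Rate via Escalation with Overdose Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Escalation with overdose control (EWOC) is meant to approach the maximum tolerated dose (MTD) as quickly as a limit on overdosing allows. This property has been understood as an average over the prior. We prove a version that holds at every fixed bounded monotone dose–toxicity curve, with no smoothness assumption, for a class of monotone tree priors and a protocol that never lowers the dose. The area of excess toxicity traversed by the trial has an exponential tail on the scale of the feasibility bound $\alpha$, whatever the enrollment. The number of patients needed to pass a dose $x$ is of order $\alpha^{-1}\int_0^x du/g(u)$, where $g$ is the true safety margin. No equally safe design is faster on any curve by more than a constant factor, even if it may de-escalate. We find the exact constant in this lower bound and a design that attains it. With continuous outcomes, the last EWOC dose in a trial of $N$ patients is consistent for the MTD exactly when $\alpha\to0$ and $N\alpha\to\infty$. A bound $\alpha$ of order $(\log N)/N$ gives mean squared error $O\{(\log N)/N\}$ on curves that cross the threshold with positive slope.

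## 1 Introduction

A phase I cancer trial must climb to the maximum tolerated dose (MTD) without going far past it. Babb et al. (1998) proposed escalation with overdose control (EWOC) for this purpose. Each cohort receives the highest dose whose posterior probability of exceeding the MTD is at most $\alpha$. Zacks et al. (1998) studied its Bayesian optimality and consistency in a one-parameter model. An actual drug has one fixed dose–toxicity curve of unknown shape. What does $\alpha$ control for that curve, and could an equally safe design escalate faster?

Lee (2026) combined EWOC with monotone Bayesian trees, an upward cap, and an Only Escalation restriction, and reported the last dose as the MTD estimate. The consistency theorem there assumes that every dose cell is sampled persistently. As Lee notes, Only Escalation rules this out, so the theorem does not apply to the trial algorithm. The accompanying reachability bound describes the limit imposed by the cap and leaves aside the limit imposed by noisy outcomes.

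In this paper, we analyze that allocation rule on the data it generates. Safety needs a suitable measure. A monotone curve can jump at any untried dose, so a design that makes progress cannot have a uniformly small probability of ever overdosing. We use the *overshoot area*: the area between the true curve and the acceptable level, from the MTD to the highest dose given. It counts both how far the trial overshoots and how toxic the overshoot is.

Theorem 1 shows that posterior feasibility keeps this area of order $\alpha$. Theorem 2 bounds the number of cohorts that EWOC needs to pass any acceptable dose. Theorem 3 gives a matching lower bound for all designs, curve by curve, with its exact constant. Theorem 4 determines when the last dose is consistent and gives a rate.

**Novelty.** Appendix A and Table 1 place these results among related methods. To our knowledge, they are the first frequentist safety and optimality guarantees for EWOC over a nonparametric class, and the first consistency theorem for its last dose under Only Escalation. They hold for exact posteriors under two conditions on the prior, which we verify for tree priors with Poisson cuts. They do not cover the default depth-penalized priors of Lee (2026).

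## 2 Bayesian dose finding

### 2.1 Problem setup

Rescale doses to $[0,1]$, with initial dose $X_1=0$. A patient given dose $x$ has an independent response with law $\mathcal N(f_0(x),\sigma^2)$, where $\sigma$ is known. A response of at least $\eta$ is a dose-limiting toxicity (DLT). The DLT probability is at most the target $\theta=1-\gamma$ exactly when

$$f_0(x)\le\tau,\qquad \tau=\eta-\sigma\Phi^{-1}(\gamma).$$

The MTD is $\xi_0=\sup(\{0\}\cup\{x:f_0(x)\le\tau\})$. Fix $B>0$, and let $\mathcal M$ be the class of all nondecreasing functions $[0,1]\to[\tau-B,\tau+B]$. We assume $f_0\in\mathcal M$. We write $P_f$ for the law of the trial under $f$, and $P_0,\mathbb E_0$ under $f_0$.

Cohort $n$ has $c$ patients and dose $X_n$. Its outcome $Y_n$ is either

- *continuous*: the cohort mean, which has variance $v=\sigma^2/c$; or
- *binary*: the number of DLTs in the cohort.

In both cases $\phi_y$ denotes the density of $Y_n$ when $f(X_n)=y$. In the binary case the Gaussian model only supplies a probit scale for the risk curve, so no error distribution is assumed.

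**Definition 1 (Overshoot area and escalation cost).** Put $g(x)=\tau-f_0(x)$ and

$$A_f(x)=\int_0^x\{f(u)-\tau\}_+\,du,\qquad I(x)=\int_0^x\frac{du}{g(u)}\quad\text{when }g(x)>0.$$

A trial *reaches* $x$ if $X_n\ge x$ for some $n$. The number of cohorts treated at doses at most $x$ is $T(x)$.

### 2.2 Monotone Bayesian trees

The Bayesian policies use doses $x_j=j/J$, $0\le j\le J$. Let $\Pi$ be a prior on nondecreasing curves. For constants $\lambda,\Lambda>0$, consider the following conditions. Conditional statements are required for each $j\ge1$, given $f(x_0),\dots,f(x_{j-1})$.

**(P1) Every plateau is possible.** As measures in $y\in(\tau-B,\tau+B)$,

$$\Pi\{f(x_0)=\dots=f(x_J)\in dy\}\ge\lambda\,dy,$$

$$\Pi\{f(x_j)=\dots=f(x_J)\in dy\mid\cdot\,\}\ge\frac{\lambda}{J}\,\mathbf 1\{y>f(x_{j-1})\}\,dy.$$

**(P2) Crossings have bounded intensity.** If $f(x_{j-1})\le\tau$, then for every $\delta>0$,

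$$\Pi\{\tau<f(x_j)\le\tau+\delta\mid\cdot\,\}\le\Lambda\min(\delta,B)/J.$$

The prior need not be Markov. Two examples satisfy both conditions with constants independent of $J$.

**A forest of monotone stumps.** Let $f(x)=\mu+\sum_{t=1}^m w_t\mathbf 1\{x\ge U_t\}$ with independent components. Here $m$ is Poisson$(\rho)$, the cuts $U_t$ are uniform, and the heights $w_t$ have a half-normal density $h$. The offset $\mu\ge\tau-B$ has a density bounded below on $(\tau-B,\tau+B)$.

With probability at least $\rho e^{-\rho}/J$, a given cell has exactly one cut and later cells have none. Since $h$ is bounded below on $(0,2B)$, this gives (P1). A cell has a cut with probability at most $\rho/J$, and its total increment then has density at most $\sup h$. This gives (P2).

**A tree with ordered leaves.** Draw cuts from a Poisson process of rate $\rho$. Draw independent Gaussian leaf values truncated to $[\tau-B,\tau+B]$, and condition the joint law on the leaves being ordered. This is the constrained-product prior of Chipman et al. (2022) and Lee (2026), with a Poisson partition.

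Given the curve up to $x_{j-1}$, the remaining order constraint has probability between $e^{-\rho}$ and $1$. The same two calculations therefore give (P1) and (P2).

### 2.3 EWOC allocation and stopping

Let $\Pi_n$ be the posterior after $n$ cohorts, and let $r_n(x)=\Pi_n\{f(x)>\tau\}$. Fix $\alpha\in(0,1/2]$.

**Definition 2 (Feasible escalation).** A policy on the grid is a *feasible escalation* if $X_{n+1}\ge X_n$ always, and $r_n(X_{n+1})\le\alpha$ whenever $X_{n+1}>X_n$. It may randomize and may stop at any time.

EWOC with upward cap $\Delta>0$ and Only Escalation is the feasible escalation

$$X_{n+1}=\max\bigl(\{X_n\}\cup\{x_j\le X_n+\Delta:\ r_n(x_j)\le\alpha\}\bigr).\tag{1}$$

The inward-adjusted quantile of Lee (2026) corresponds to $r_n(x_j)<\alpha$, and our proofs apply to either convention. For EWOC we assume that the grid is fine enough:

$$J\ge\max\{2\Lambda B/\alpha,\ 1/\Delta\}.\tag{2}$$

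With planned enrollment $N$, Lee's protocol stops early when the DLT count exceeds $\lfloor 0.1N\rfloor$. It therefore enrolls at least $N/10$ patients. We allow any stopping rule that always enrolls a fixed positive fraction of $N$. The last administered dose is denoted by $\widehat\xi_N$.

## 3 Safety and reachability under the trial protocol

**What the feasibility bound controls.** The first result covers every feasible escalation. This includes rollout and Bellman policies over the action sets of Lee (2026).

**Theorem 1 (Frequentist overdose control).** *Assume (P1), and put $\varepsilon=\alpha/\{\lambda(1-\alpha)\}$. For every feasible escalation, every $f_0\in\mathcal M$, and every $x\in[0,1]$,*

$$P_0(\text{the trial reaches }x)\le\exp\{1-A_{f_0}(x)/\varepsilon\}.$$

*In particular, the highest administered dose $X^*$ satisfies $\mathbb E_0A_{f_0}(X^*)\le2\varepsilon$.*

The bound depends on neither enrollment nor grid size. Its proof, in Appendix B, assigns to each point $(u,y)$ of the overshoot region the hypothesis that the curve jumps at $u$ to a plateau of height $y$. This hypothesis may be false, but it lies between the truth and every acceptable curve. The data therefore rarely favor the acceptable curves over it.

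Suppose that $f_0$ is $L$-Lipschitz and the initial dose is acceptable. Then $\{f_0(X^*)-\tau\}_+^2\le2LA_{f_0}(X^*)$. The largest DLT probability faced by any patient thus has mean at most $\theta+O(\sqrt{L\alpha})$, although the design does not know $L$.

**The speed of EWOC.** A policy that never escalates also satisfies Theorem 1. The next result shows how quickly EWOC advances.

**Theorem 2 (Escalation time).** *Assume (P1), (P2), and (2), and run (1) without stopping. There is a constant $C=C(\sigma,c,\gamma,B,\lambda,\Lambda)$ such that, for every $f_0\in\mathcal M$, every $x<1$ with $g(x)>0$, and every $z\ge0$, with probability at least $1-e^{-z}$,*

$$T(x)\le C\left\{\frac{I(x)}{\alpha}+\frac{\log\{2JB/g(x)\}+z}{g(x)^2}+\frac1\Delta\right\}.$$

The leading term has no logarithmic factor. It corresponds to an advance of order $\alpha g(u)$ per cohort at dose $u$. Appendix C gives the proof.

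**A reachability bound for all designs.** We now allow any design that observes the continuous responses. It may use arbitrary doses, randomize, and de-escalate. Write $\mathrm{kl}(q,p)$ for the Kullback–Leibler divergence between Bernoulli laws.

A family of designs indexed by $\varepsilon\downarrow0$ has *overshoot scale* $\varepsilon$ if, for some nonnegative $\zeta_\varepsilon\to0$,

$$P_f(\text{the trial reaches }u)\le\exp[\{\zeta_\varepsilon-A_f(u)\}/\varepsilon]\qquad\text{for all }f\in\mathcal M,\ u\in[0,1].$$

By Theorem 1, EWOC has this property with $\zeta_\varepsilon=\varepsilon$.

**Theorem 3 (Sharp reachability bound).** *Fix $f_0\in\mathcal M$ and $x<1$ with $g(x)>0$.*

*(a) Let $w>0$ and $0<p<q\le1$. Suppose that a design reaches $u$ with $P_f$-probability at most $p$ whenever $f\in\mathcal M$ and $A_f(u)\ge w$. If it reaches $x$ with $P_0$-probability at least $q$, then*

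$$\mathbb E_0T(x)\ge\frac v2\,\mathrm{kl}(q,p)\left\{\frac{I(x)}w-\frac2{g(x)^2}\right\}.$$

*(b) Every family with overshoot scale $\varepsilon$ that reaches $x$ with $P_0$-probability tending to one satisfies*

$$\liminf_{\varepsilon\to0}\ \varepsilon\,\mathbb E_0T(x)\ge\frac v2\,I(x).$$

*(c) With $Y_i$ the cohort means, consider the design*

$$S_n=\frac{2\varepsilon}{v}\sum_{i=1}^n\min(\tau-Y_i,\varepsilon^{-1/2}),\qquad X_{n+1}=\min\Bigl(1,\max_{0\le i\le n}S_i\Bigr).$$

*It has overshoot scale $\varepsilon$. For every such $f_0$ and $x$, it reaches $x$ almost surely when $\varepsilon$ is small, and $\varepsilon\,\mathbb E_0T(x)\to vI(x)/2$.*

Appendix D gives the proof. Since $cv=\sigma^2$, the least expected number of patients needed to pass $x$ is asymptotically

$$\frac{\sigma^2}{2\varepsilon}\int_0^x\frac{du}{\tau-f_0(u)}.\tag{3}$$

The design in (c) never lowers the dose, so Only Escalation costs nothing in this trade-off.

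For fixed $\Delta$ and $\log J=o(1/\alpha)$, Theorem 2 gives $\limsup\varepsilon\,\mathbb E_0T(x)\le CI(x)/\lambda$. Hence EWOC attains (3) up to a factor that depends on neither the curve nor the dose. This remains true when EWOC sees only DLT counts and its competitors see the continuous responses.

**The last dose as the estimate.** Let $\alpha=\alpha_N$ and $J=J_N$ vary with planned enrollment, with $\sigma,c,\gamma,B,\lambda,\Lambda,\Delta$ fixed.

**Theorem 4 (Last-dose consistency and rate).** *Assume (P1), (P2), and (2), with $J_N\to\infty$ and $\log J_N=o(N)$. Run (1) with a stopping rule as in Section 2.3.*

*(a) If $\alpha_N\to0$ and $N\alpha_N\to\infty$, then $\widehat\xi_N\to\xi_0$ in probability for every $f_0\in\mathcal M$ with $f_0<\tau$ on $[0,\xi_0)$. For continuous outcomes, both conditions are also necessary for this conclusion.*

*(b) For $s>0$, let $\mathcal M_s$ consist of the $f_0\in\mathcal M$ with $|f_0(x)-\tau|\ge s|x-\xi_0|$ for all $x$. If $J_N\le N^2$ and $\alpha_N=C_0(\log N)/N$ for a sufficiently large constant $C_0$, then*

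$$\sup_{f_0\in\mathcal M_s}\mathbb E_0(\widehat\xi_N-\xi_0)^2=O\left(\frac{\log N}{N}\right).$$

For $s\le B$, no design and estimator can improve on order $1/N$, even among lines of known slope $s$. The last dose is therefore within a logarithmic factor of the parametric rate. Appendix E gives the proofs and extends the rate to a design that estimates $\sigma$ in a run-in.

## 4 Discussion

Under Only Escalation, $\alpha$ acts as a budget for the overshoot area, and EWOC spends this budget at the optimal rate on every monotone curve. Because an overshoot is permanent, the budget must shrink as the trial grows. A fixed value such as $\alpha=0.05$ does not give a consistent last dose over $\mathcal M$.

Three limits should be kept in view. The overshoot area measures the severity of overdosing, and many patients may still be treated slightly above the MTD. The constant in Theorem 2 is not meant for calibrating a 45-patient trial. Finally, default tree priors split short nodes as readily as long ones at the same depth, so their cuts can cluster. We have not shown that they satisfy (P1) and (P2) uniformly in $J$. Their escalation speed remains open, as does that of the isotonic projection procedure of Lee (2026).

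## References

- Anbar, D. (1977). A modified Robbins–Monro procedure approximating the zero of a regression function from below. *Ann. Statist.* 5, 229–234.
- Azéma, J. and Yor, M. (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115.
- Babb, J., Rogatko, A. and Zacks, S. (1998). Cancer phase I clinical trials: efficient dose escalation with overdose control. *Stat. Med.* 17, 1103–1120.
- Bartroff, J. and Lai, T. L. (2010). Approximate dynamic programming and its applications to the design of phase I cancer trials. *Statist. Sci.* 25, 245–257.
- Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
- Chipman, H., George, E., McCulloch, R. and Shively, T. (2022). mBART: multidimensional monotone BART. *Bayesian Anal.* 17, 515–544.
- Eichhorn, B. H. and Zacks, S. (1973). Sequential search of an optimal dosage, I. *J. Amer. Statist. Assoc.* 68, 594–598.
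- Frazier, P., Henderson, S. and Waeber, R. (2019). Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.* 44. arXiv:1612.03964.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17, 1–42.
- Krasulina, T. P. and Yatel, Yu. O. (2005). A probability estimate for not exceeding the unknown threshold by the Robbins–Monro algorithm. *Autom. Remote Control* 66, 422–426.
- Lee, S. Y. (2026). Learning the maximum tolerated dose for continuous toxicity via monotone Bayesian trees. arXiv:2609.30190.
- Lehoczky, J. (1977). Formulas for stopped diffusion processes with stopping times based on the maximum. *Ann. Probab.* 5, 601–607.
- Losalka, A. and Scarlett, J. (2023). Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*. arXiv:2211.01561.
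- Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.
- Salem, J., Gupta, S. and Kamble, V. (2021). Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
- Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8, 22–46.
- Sui, Y., Gotovos, A., Burdick, J. and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- Tighiouart, M. and Rogatko, A. (2010). Dose finding with escalation with overdose control (EWOC) in cancer clinical trials. *Statist. Sci.* 25, 217–226.
- Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.
- Wang, Z., Wagenmaker, A. and Jamieson, K. (2022). Best arm identification with safety constraints. *AISTATS*. arXiv:2111.12151.
- Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
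- Zacks, S., Rogatko, A. and Babb, J. (1998). Optimal Bayesian-feasible dose escalation for cancer phase I trials. *Statist. Probab. Lett.* 38, 215–220.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2180–2210.

## A Related methods

**Parametric models.** Eichhorn and Zacks (1973) studied dose sequences with controlled overdose probability under a linear model. The EWOC theory of Zacks et al. (1998), reviewed by Tighiouart and Rogatko (2010), measures feasibility under the posterior and underdosing on average over the prior. Bartroff and Lai (2010) improve a Bayes risk by rollout.

**Nonparametric root finding.** Anbar (1977) and Krasulina and Yatel (2005) modify the procedure of Robbins and Monro (1951) so that it approaches the root from below. The bisection methods of Frazier et al. (2019) and Yu et al. (2025) attain nearly parametric rates while moving freely across the root.

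**Safe and monotone exploration.** Sui et al. (2015), Wang et al. (2022), and Losalka and Scarlett (2023) certify untried actions through a known Lipschitz or kernel-norm bound. Chen (2021) and Salem et al. (2021) study regret when actions must be monotone in time, for Lipschitz unimodal and smooth convex objectives respectively.

**Sources of the techniques.** Under Only Escalation, $r_n(X_n)$ is a posterior probability that a change has occurred, as in Shiryaev (1963). The square-root likelihood martingale in Appendix C is a standard device (Walker, 2004; Zhang, 2006). So is the change of measure in Appendix D (Kaufmann et al., 2016). The design in Theorem 3(c) is a running-maximum form of constant-step Robbins–Monro. Its analysis is a discrete version of the drawdown arguments of Lehoczky (1977) and Azéma and Yor (1979).

**Table 1. Selected methods and their relation to the present study.**

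| Method | True curve | Doses may decrease | Main result |
|---|---|---|---|
| Zacks et al. (1998) | One-parameter | Yes | Bayesian feasibility and consistency |
| Losalka and Scarlett (2023) | Monotone, with known kernel-norm bound | Yes | High-probability safety and boundary recovery |
| Lee (2026) | Monotone on fixed cells | No | Consistency if all cells were sampled persistently |
| This paper | Any bounded monotone curve | No | Overshoot bound, optimal escalation rate, last-dose consistency |

## B Frequentist overdose control

### B.1 Properties of the response model

Both outcome types have the following properties.

**(F1)** If $y$ lies between $u$ and $w$, then $\int\phi_u\phi_w/\phi_y\le1$. Indeed, $\phi_u/\phi_y$ and $\phi_w/\phi_y$ are monotone in opposite directions and have mean one under $\phi_y$, so Chebyshev's association inequality applies.

**(F2)** $\int\phi_w^2/\phi_y\le\exp\{(w-y)^2/v\}$. This is an equality for Gaussian outcomes and follows by data processing for DLT counts.

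**(F3)** Some $[0,1]$-valued statistic has an increasing mean $\mu(y)$ under $\phi_y$, with $\mu'\ge c_1>0$ on $[\tau-B,\tau+B]$. Take $\mathbf 1\{Y>\tau\}$ or the DLT fraction.

### B.2 Plateau comparisons

Consider a policy on the grid that never lowers the dose. If it stops, continue it by holding the last dose. Let $\mathcal F_n$ contain the first $n$ outcomes and any randomization used to choose $X_1,\dots,X_{n+1}$. Put

$$L_n(f)=\prod_{i\le n}\phi_{f(X_i)}(Y_i),\qquad t_j=\inf\{n\ge0:X_{n+1}\ge x_j\}.$$

Each $t_j$ is a stopping time, and $L_{t_j}(f)$ depends on $f$ only through $f(x_0),\dots,f(x_{j-1})$.

Fix $j$ and use the convention $f(x_{-1})=-\infty$. On $\{t_j<\infty\}$, for $i\le j$ and $y\in(\tau-B,\tau+B)$, define

$$D_i(y)=\left[\int\mathbf 1\{f(x_{i-1})\le y\}L_{t_i}\,d\Pi\right]\prod_{t_i<n\le t_j}\phi_y(Y_n).$$

This is positive by (P1). The events $\mathcal P_i=\{f(x_{i-1})<f(x_i)=\dots=f(x_J)\}$ are disjoint. For any interval $U\subset(\tau-B,\tau+B)$, (P1) gives

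$$\int_{\mathcal P_i\cap\{f(x_i)\in U\}}L_{t_j}\,d\Pi\ge\frac\lambda J\int_UD_i(y)\,dy.\tag{4}$$

**Lemma 5 (Ordered likelihood ratios).** *Let $\mathcal G\subset\{f:f(x_{i-1})\le y\}$. Suppose that $y$ lies between $f(u)$ and $f_0(u)$ for every $f\in\mathcal G$ and every grid dose $u\in[x_i,x_j)$. Then*

$$\mathbb E_0\left[\mathbf 1\{t_j<\infty\}\,\frac{\int_{\mathcal G}L_{t_j}\,d\Pi}{D_i(y)}\right]\le P_0(t_i<\infty).$$

*Proof.* On $\{t_i<\infty\}$, replace $t_j$ by $\min(t_i+m,t_j)$ in both numerator and denominator. The resulting process in $m$ starts at a value at most one. It is a mixture of products of factors $\phi_{f(X_n)}(Y_n)/\phi_y(Y_n)$, with $\mathcal F_{t_i}$-measurable weights. Each factor has conditional mean at most one by (F1). The process is therefore a nonnegative supermartingale, and Fatou's lemma finishes the proof. ∎

### B.3 Proof of Theorem 1

Put $G_j=P_0(t_j<\infty)$ and $e_i=\{f_0(x_i)-\tau\}_+$. Fix $j\ge1$ with $G_j>0$. On $\{t_j<\infty\}$ the policy escalates to a dose at least $x_j$, so $r_{t_j}(x_j)\le\alpha$.

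For $1\le i\le j$ and $\tau<y<\tau+e_i$, let $W_i(y)$ be the ratio in Lemma 5 with $\mathcal G=\{f(x_j)\le\tau\}$. The lemma applies because $f(u)\le\tau<y<f_0(u)$ on $[x_i,x_j)$. By (4), on $\{t_j<\infty\}$,

$$\frac{\alpha}{1-\alpha}\ge\frac{r_{t_j}(x_j)}{1-r_{t_j}(x_j)}\ge\frac\lambda J\sum_{i=1}^j\int_\tau^{\tau+e_i}\frac{dy}{W_i(y)}.$$

Cauchy–Schwarz and Lemma 5 give $\mathbb E_0[\mathbf 1\{t_j<\infty\}/W_i(y)]\ge G_j^2/G_i$. Take expectations over $\{t_j<\infty\}$ and divide by $\lambda\varepsilon G_j^2$. With $a_i=e_i/(J\varepsilon)$, this yields

$$\frac1{G_j}\ge H_j,\qquad H_j=\sum_{i=1}^j\frac{a_i}{G_i}.$$

The same holds at every index $1\le i\le j$. Since also $1/G_i\ge1$, we have $H_i-H_{i-1}\ge a_i\max(1,H_i)$, where $H_0=0$. Therefore

$$\frac{A_{f_0}(x_j)}{\varepsilon}\le\sum_{i=1}^ja_i\le\int_0^{H_j}\frac{dh}{\max(1,h)}\le1+\log\frac1{G_j}.$$

This proves the tail bound at positive grid doses, and it is trivial at zero. Reaching any other $x$ means reaching the next grid dose, where $A_{f_0}$ is at least as large.

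Since $A_{f_0}$ is continuous and nondecreasing, $P_0\{A_{f_0}(X^*)\ge t\}\le\min(1,e^{1-t/\varepsilon})$. Integration gives the bound $2\varepsilon$. ∎

## C The escalation time of EWOC

We divide the doses into stages on which $g$ is nearly constant. Lemma 6 lets us treat each stage separately, without paying for the complexity of the curve at lower doses. Within a stage, EWOC keeps posterior mass of order $\alpha$ on curves that are toxic at the current dose. The data refute this mass at a known rate, and escalation replaces it at a rate limited by (P2).

### C.1 Posterior mass at the start of a stage

**Lemma 6.** *Let $U\subset(\tau-B,\tau+B)$ be an interval of positive length with $\inf U\ge f_0(x_j)$, and put $\mathcal B=\{f(x_j)=\dots=f(x_J)\in U\}$. Then*

$$\mathbb E_0\left[\frac{\mathbf 1\{t_j<\infty\}}{\Pi_{t_j}(\mathcal B)}\right]\le\frac{J(J+1)}{\lambda|U|}.$$

*Proof.* For $y\in U$, partition the curves into $\mathcal G_i=\{f(x_{i-1})\le y<f(x_i)\}$, $0\le i<j$, and $\mathcal G_j=\{f(x_{j-1})\le y\}$. For $f\in\mathcal G_i$ we have $f_0\le y<f$ on $[x_i,x_j)$, so Lemma 5 applies. Let $V_i(y)$ be the corresponding ratio and $V=\sum_iV_i$. Then $\mathbb E_0[\mathbf 1\{t_j<\infty\}V(y)]\le J+1$, and

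$$\int L_{t_j}\,d\Pi=\sum_iD_i(y)V_i(y)\le V(y)\sum_iD_i(y).$$

Summing (4) over $i\le j$ gives $\Pi_{t_j}(\mathcal B)\ge(\lambda/J)\int_Udy/V(y)$. By Cauchy–Schwarz,

$$\frac1{\Pi_{t_j}(\mathcal B)}\le\frac{J}{\lambda|U|^2}\int_UV(y)\,dy.$$

Taking expectations proves the claim. ∎

### C.2 Proof of Theorem 2

Below, $C$ denotes constants depending only on the quantities listed in the theorem. No dose above $X_n$ has been observed at time $n$. Hence (P2) also holds for $\Pi_n$ at every $x_j>X_n$.

**Regular cohorts.** Call cohort $n+1$ *exceptional* if $n=0$ or $X_{n+1}+1/J>X_n+\Delta$. In the second case the dose rises by $\lfloor J\Delta\rfloor/J\ge\Delta/2$. There are thus at most $1+2/\Delta$ exceptional cohorts. Call the others *regular*.

For a regular cohort with $X_{n+1}<1$, rule (1) implies $r_n(X_{n+1}+1/J)\ge\alpha$. By (P2) and (2),

$$r_n(X_{n+1})\ge\alpha-\Lambda B/J\ge\alpha/2.\tag{5}$$

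**Stages.** Put $\kappa=\min\{1,c_1\sqrt{v/700}\}$ and $g_l=(1+\kappa)^lg(x)$. Stage $l\ge0$ consists of the grid doses $u\le x$ with $g_l\le g(u)<(1+\kappa)g_l$.

Fix a nonempty stage, with lowest dose $x_j$ and highest dose $x_j+\ell$. If $t_j=\infty$, no cohort is treated in it. Otherwise its cohorts are consecutive and start at $t_j+1$. Sums and products over $n$ below run over its first $m$ cohorts. Each probability bound holds simultaneously for all finite $m$ up to the length of the stage.

Write $\phi^0_n=\phi_{f_0(X_n)}$, let $\bar\phi_n=\int\phi_{f(X_n)}\,d\Pi_{n-1}$ be the predictive density, and put

$$R_m=\sum_n\log\frac{\phi_n^0(Y_n)}{\bar\phi_n(Y_n)}.$$

**Predictive error.** Apply Lemma 6 with $U=(\tau-g_l,\tau-g_l+\kappa g_l)$. Each $f\in\mathcal B$ is within $2\kappa g_l$ of $f_0$ on the stage. Bayes' formula and Jensen's inequality give

$$e^{R_m}\le\frac1{\Pi_{t_j}(\mathcal B)}\int\prod_n\frac{\phi_n^0(Y_n)}{\phi_{f(X_n)}(Y_n)}\,\Pi_{t_j}(df\mid\mathcal B).$$

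By (F2), the integral multiplied by $\exp(-4\kappa^2g_l^2m/v)$ is a supermartingale starting at one. Use Ville's inequality for this supermartingale and Markov's inequality in Lemma 6. Outside an event of probability at most $2e^{-z}$,

$$R_m\le\bar R_m,\qquad\bar R_m=\log\frac{J(J+1)}{\lambda\kappa g_l}+2z+\frac{4\kappa^2g_l^2m}{v}\ge0.\tag{6}$$

**Shells.** Put $\delta_k=2^kg_l$, and let $k^*$ be the least $k\ge0$ with $\delta_k\ge B$. If a curve exceeds $\tau$ on the grid, its *landing height* is the value of $f-\tau$ at the first such dose. Assign the curve to shell $\min(k,k^*)$, where $k\ge0$ is least such that the landing height is at most $\delta_k$.

Put $\beta_k=2^{-k/2}\alpha/8$, so that $\sum_k\beta_k<\alpha/2$. Let $\mathcal E_{n,k}$ be the set of curves in shell $k$ with $f(X_n)>\tau$. Let $m_k$ count the cohorts, among the first $m$, for which $\Pi_{n-1}(\mathcal E_{n,k})\ge\beta_k$. By (5), every regular cohort is counted for some $k$.

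**Mass balance in one shell.** Fix $k$, and write $Q_n=\Pi_{n-1}(\mathcal E_{n,k})$ and $Q_n'=\Pi_n(\mathcal E_{n,k})$. Define the predictable density

$$\psi_n=\frac{\int_{\mathcal E_{n,k}}\phi_{f(X_n)}\,d\Pi_{n-1}+\beta_k\bar\phi_n}{Q_n+\beta_k}.$$

Bayes' formula and (P2) give, respectively,

$$\frac{Q_n'+\beta_k}{Q_n+\beta_k}=\frac{\psi_n(Y_n)}{\bar\phi_n(Y_n)},\qquad Q_{n+1}\le Q_n'+\Lambda\delta_k(X_{n+1}-X_n).$$

The inequality also holds for $k=k^*$, because $B\le\delta_{k^*}$.

Dose changes within the stage therefore raise $\log(Q+\beta_k)$ by at most $\Lambda\delta_k\ell/\beta_k$ in total. Since $\beta_k\le Q+\beta_k\le2$, telescoping yields

$$\sum_n\log\frac{\phi_n^0(Y_n)}{\psi_n(Y_n)}\le R_m+\frac{\Lambda\delta_k\ell}{\beta_k}+\log\frac2{\beta_k}.\tag{7}$$

**Refutation.** Let $d_n$ be the total variation distance between $\phi_n^0$ and $\psi_n$. Le Cam's inequality gives $\int(\phi_n^0\psi_n)^{1/2}\le e^{-d_n^2/2}$. Hence

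$$\prod_n\{\psi_n(Y_n)/\phi_n^0(Y_n)\}^{1/2}e^{d_n^2/2}$$

is a supermartingale. The same holds with $\bar\phi_n$ and its distance $\bar d_n$ from $\phi^0_n$. By Ville's inequality,

$$\sum_nd_n^2\le\sum_n\log\frac{\phi_n^0(Y_n)}{\psi_n(Y_n)}+2(z+k),\qquad\sum_n\bar d_n^{\,2}\le R_m+2z,\tag{8}$$

outside events of probability at most $e^{-z-k}$ and $e^{-z}$, respectively.

Every $f\in\mathcal E_{n,k}$ satisfies $\min\{f(X_n),\tau+B\}-f_0(X_n)\ge\delta_k/2$. If $Q_n\ge\beta_k$, then $\psi_n$ is a mixture that gives weight at least $1/2$ to these curves and the rest to $\bar\phi_n$. The statistic in (F3) then shows that $d_n\ge c_1\delta_k/4-\bar d_n$. So $d_n^2+\bar d_n^{\,2}\ge c_1^2\delta_k^2/32$ for each cohort counted by $m_k$. Combining (6)–(8),

$$m_k\le\frac{32}{c_1^24^kg_l^2}\left\{2\bar R_m+\frac{\Lambda\delta_k\ell}{\beta_k}+\log\frac2{\beta_k}+4z+2k\right\}.$$

**Summation.** These bounds hold for all $k$ outside an event of probability at most $5e^{-z}$. Sum them over $k$.

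The coefficient of $m$ arising from $\bar R_m$ is at most $1024\kappa^2/(3c_1^2v)\le1/2$. The terms containing $\ell$ sum to at most $C\ell(\alpha g_l)^{-1}\sum_k2^{-k/2}$. By (2), $\log(2/\beta_k)\le\log J+k+C$. If the stage has $m_{\rm ex}$ exceptional cohorts, then $m\le m_{\rm ex}+\sum_km_k$ gives

$$m\le2m_{\rm ex}+C\left\{\frac{\ell}{\alpha g_l}+\frac{\log\{2JB/g(x)\}+z}{g_l^2}\right\}.$$

This holds for every admissible $m$, so it bounds the length of the stage. Moreover,

$$\frac\ell{g_l}\le(1+\kappa)\int_{x_j}^{x_j+\ell}\frac{du}{g(u)}.$$

Replace $z$ by $z+l+\log8$ in stage $l$. The failure probabilities then sum to at most $e^{-z}$. The stage intervals are disjoint, and $\sum_l(1+l)g_l^{-2}\le Cg(x)^{-2}$. Summing the stage lengths proves the theorem. ∎

## D The sharp reachability bound

### D.1 Proof of Theorem 3(a) and (b)

Set $u_0=0$ and $u_{k+1}=u_k+w/g(u_k)$ as long as $u_k\le x$. Let $m$ be the last index with $u_m\le x$.

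For $k<m$, let $f^{(k)}$ equal $f_0$ on $[0,u_k)$ and $\tau+g(u_k)$ on $[u_k,1]$. Then $f^{(k)}\in\mathcal M$ and $A_{f^{(k)}}(u_{k+1})=w$. The design reaches $u_{k+1}$ with probability at most $p$ under $f^{(k)}$, and at least $q$ under $f_0$.

Observe the trial until it first selects a dose at least $u_{k+1}$. Only the $n_k$ cohorts treated in $[u_k,u_{k+1})$ before that time distinguish the two curves. Each contributes divergence at most $2g(u_k)^2/v$. Apply the chain rule and data processing at a finite horizon, and let the horizon increase. Lower semicontinuity of $\mathrm{kl}$ gives

$$\frac{2g(u_k)^2}{v}\,\mathbb E_0n_k\ge\mathrm{kl}(q,p).$$

Since $g$ is nonincreasing,

$$I(x)\le\sum_{k<m}\frac{w}{g(u_k)g(u_{k+1})}+\frac{w}{g(u_m)g(x)}\le w\sum_{k<m}\frac1{g(u_k)^2}+\frac{2w}{g(x)^2}.$$

Together with $T(x)\ge\sum_{k<m}n_k$, these inequalities prove (a).

For (b), take $w=(\zeta_\varepsilon+\varepsilon)^{1/2}$ and $p=\exp\{(\zeta_\varepsilon-w)/\varepsilon\}$, and let $q\to1$ be the probability of reaching $x$. Then $w\to0$ and

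$$\mathrm{kl}(q,p)\ge q\log(1/p)-\log2=\{1-o(1)\}\,w/\varepsilon.$$

Now apply (a). ∎

### D.2 Proof of Theorem 3(c)

Write $b=2\varepsilon/v$, $H=\varepsilon^{-1/2}$, $Z_i=\min(\tau-Y_i,H)$, and $M_n=\max_{0\le i\le n}S_i$. Each increment of $M_n$ is at most $bH$. The dose changes after cohort $i$ only if $S_i=M_i$. Summation by parts therefore gives, for any function $\omega$,

$$b\sum_{i\le n}\omega(X_i)Z_i=\sum_{i\le n}\omega(X_i)(M_i-M_{i-1})+\omega(X_n)(S_n-M_n).\tag{9}$$

**Safety.** Fix $f\in\mathcal M$ and $u\in(0,1]$, and take $\omega=(f-\tau)_+$. When $\omega(X_i)>0$, the variable $\tau-Y_i$ is conditionally $\mathcal N(-\omega(X_i),v)$. Since $Z_i\le\tau-Y_i$, the process $\exp\{(2/v)\sum_{i\le n}\omega(X_i)Z_i\}$ is a supermartingale under $P_f$.

At the first $n$ with $M_n\ge u$, we have $S_n=M_n$. The right side of (9) is then a left Riemann sum of the nondecreasing function $\omega\in[0,B]$. Its intervals cover $[0,u]$ and have length at most $bH$, so it is at least $A_f(u)-BbH$. Ville's inequality gives overshoot scale $\varepsilon$ with $\zeta_\varepsilon=BbH=2B\sqrt\varepsilon/v$.

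**Speed.** Take $\omega=1/g$ on $[0,x]$. For $n\le T(x)$, the right side of (9) is at most $I(x)+bH/g(x)$. For $i\le T(x)$,

$$\mathbb E_0[Z_i\mid\mathcal F_{i-1}]\ge g(X_i)-\chi,\qquad\chi=\mathbb E(B+\sqrt v\,Z-H)_+\to0,$$

where $Z$ is standard normal. Take expectations in (9) at $\min\{n,T(x)\}$ and let $n\to\infty$. For small $\varepsilon$,

$$\{1-\chi/g(x)\}\,\mathbb E_0T(x)\le I(x)/b+H/g(x).$$

Thus $T(x)<\infty$ almost surely, and $\limsup\varepsilon\,\mathbb E_0T(x)\le vI(x)/2$. Part (b) gives the reverse inequality. ∎

## E Last-dose consistency

### E.1 Proof of Theorem 4

The trial treats at least $aN$ cohorts, for some fixed $a>0$. Since doses never decrease, $\widehat\xi_N\le x$ implies $T(x)\ge aN$ in the unstopped trial.

**Sufficiency in (a).** If $\xi_0<x\le1$, then $A_{f_0}(x)>0$, and Theorem 1 gives $P_0(\widehat\xi_N\ge x)\to0$. If $0\le x<\xi_0$, then $g(x)>0$. With $z=\sqrt N$, the bound in Theorem 2 is $o(N)$. Hence $P_0(\widehat\xi_N\le x)\to0$.

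**Necessity of $N\alpha_N\to\infty$.** Otherwise $N\varepsilon\le M$ along a subsequence, for some constant $M$ and with $\varepsilon$ as in Theorem 1. For $0<h\le B$, let $f_0$ equal $\tau-h$ on $[0,3/4)$ and $\tau+h$ on $[3/4,1]$. Consistency would make the trial reach $1/2$ with probability at least $1/2$ for large $N$. By Theorem 1, we may apply Theorem 3(a) to the stopped trial with $w=3\varepsilon$ and $p=e^{-2}$. This gives

$$N\ge\frac v2\,\mathrm{kl}(1/2,e^{-2})\left\{\frac N{6Mh}-\frac2{h^2}\right\},$$

which is false for a sufficiently small fixed $h$ and large $N$.

**Necessity of $\alpha_N\to0$.** Suppose that outcomes are continuous and $\alpha_N\ge\alpha_0>0$ along a subsequence. For $Y_1\le\tau-B$, (P1) gives

$$r_1(0)\le\frac2{\lambda B}\,\frac{\phi_\tau(Y_1)}{\phi_{\tau-B/2}(Y_1)}.$$

This is at most $\alpha_0/2$ whenever $Y_1$ is below a constant independent of $N$. On that event, (P2) gives $r_1(u)\le\alpha_0/2+\Lambda Bu$ at each grid dose $u$. So $X_2\ge d_0-1/J_N$, where $d_0=\min\{1,\Delta,\alpha_0/(4\Lambda B)\}$. For a strictly increasing curve with MTD $d_0/2$, the error therefore exceeds $d_0/4$ with probability bounded away from zero.

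**Part (b).** For $x>\xi_0$ we have $A_{f_0}(x)\ge s(x-\xi_0)^2/2$. Theorem 1 gives

$$\mathbb E_0(\widehat\xi_N-\xi_0)_+^2\le4\varepsilon/s=O\{(\log N)/N\}.$$

For underestimation, put $d=D\{(\log N)/N\}^{1/2}$ with $D\ge1$. If $\xi_0\le d$, there is nothing to prove. Otherwise take $x=\xi_0-d$. Then $g(x)\ge sd$ and $I(x)\le s^{-1}\log N$. For large $N$, Theorem 2 with $z=\log N$ gives, with probability at least $1-1/N$,

$$T(x)\le C\left\{\frac N{sC_0}+\frac{5N}{s^2D^2}+\frac1\Delta\right\}.$$

This is less than $aN$ when $C_0$, $D$, and $N$ are large. Hence $\mathbb E_0(\xi_0-\widehat\xi_N)_+^2\le d^2+1/N$, uniformly over $\mathcal M_s$. ∎

For the benchmark stated after the theorem, take two lines $\tau+s(x-\xi)$ whose values of $\xi$ differ by $\sigma/(s\sqrt N)$. Under any design their divergence is at most $1/2$. Le Cam's two-point bound gives mean squared error of order at least $1/N$.

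### E.2 Unknown residual variance

Suppose that $|f_0-\tau|\le B/2$ and $f_0(x')-f_0(x)\ge s(x'-x)$ for $x'>x$. Treat the first $\lfloor N/20\rfloor$ patients at the initial dose and compute their sample standard deviation $\widehat\sigma$. Then start the design of Theorem 4(b) with $\widehat\sigma$ in place of $\sigma$, translating the prior with $\tau$. The DLT-count rule leaves at least $N/20$ patients for this phase.

We have $\widehat\sigma-\sigma=O_P(N^{-1/2})$. Condition on a run-in with $|\widehat\sigma-\sigma|\le MN^{-1/2}$, for fixed $M$. The MTDs defined by $\sigma$ and $\widehat\sigma$ then differ by $O(N^{-1/2})$.

The joint law of the remaining errors has bounded $\chi^2$ divergence from their law under $\widehat\sigma$. Theorem 4(b) applies under the latter law, with constants locally uniform in $\sigma$. Cauchy–Schwarz transfers its tail bound to the true law, so

$$\widehat\xi_N-\xi_0=O_P\bigl\{\sqrt{(\log N)/N}\bigr\}.$$
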